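# Statistical Inference for Differentially Private Stochastic Gradient Descent with Nonsmooth Losses in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Zhang and Cai showed that the error of averaged differentially private stochastic gradient descent (DP-SGD) is asymptotically a sum of three independent Gaussian terms, due to the data, the subsampling and the privacy noise. Their theorem requires a twice differentiable loss, a fixed dimension $p$, a bounded batch size and a bounded noise level. We remove these four restrictions, asking for smoothness of the population risk only. The decomposition holds for linear contrasts whenever an explicit bias scale, multiplied by $\log^{5/2}n$, is negligible relative to the standard error. For every admissible tuning, this condition is necessary up to the logarithm. At a fixed privacy budget, DP-SGD attains the nonprivate sandwich variance when $p^2\log^5n=o(n)$. At a vanishing budget $\mu$, the critical dimension is $\min\{\sqrt n,(n\mu)^{2/3}\}$, up to an arbitrarily small power of $n$. The results give confidence intervals for private quantile regression and for least squares with active gradient clipping.

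## 1 Introduction

Stochastic gradient descent with added Gaussian noise is the standard way to fit a model under differential privacy (Bassily et al., 2014; Abadi et al., 2016). Let $z_1,\dots,z_n$ be independent draws from $P$, let $l(z;\theta)$ be convex in $\theta\in\mathbb R^p$, and let $\theta^*$ minimize the population risk. Fix a subgradient $g(z;\theta)$ of the loss. DP-SGD computes

$$
\theta_t=\theta_{t-1}-\eta_t\{g_{B_t}(\theta_{t-1})+\sigma\xi_t\},\qquad g_B(\theta)=\frac1m\sum_{i\in B}g(z_i;\theta),
\tag{1.1}
$$

and reports $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$. Each $B_t$ is a uniformly random subset of $\{1,\dots,n\}$ of size $m$, and $\xi_t\sim N(0,I_p)$. These draws are independent of each other and of the data.

When every step uses fresh data, the average is asymptotically normal (Polyak and Juditsky, 1992), and confidence intervals are available (Chen et al., 2020; Lee et al., 2022). This theory has been extended to contrasts in high-dimensional least squares (Agrawalla et al., 2023) and to locally private online quantile regression (Liu and Hu, 2026). Cai, Yang and Zhang (2026) approximate the whole averaged vector in nonsmooth stochastic approximation, in dimension up to almost $n^{1/5}$, with independent innovations and noise that is Lipschitz in the state. In (1.1), by contrast, an iterate depends on the records on which it is next evaluated.

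Avella-Medina et al. (2023) developed inference for private full-batch optimization of smooth losses. For (1.1), Xia, Zhang and Cai (2025, Theorem 2) obtained the three-component limit. They assume that each individual loss has a Hessian that is Lipschitz at $\theta^*$, that $p$ is fixed, that $m$ and $\sigma$ are bounded, and that $T/n$ is bounded below. They list nonsmooth losses and high dimension as open directions. Chen, Wang and Xia (2026) extend the decomposition to decentralized sampling and allow $T/n\to0$, again with smooth losses, fixed dimension and fixed batch size.

Nonsmoothness and growing dimension interact even without privacy. For the quantile regression estimator, uniform empirical process bounds lead to the condition $p^3=o(n)$ up to logarithms (He and Shao, 2000), or $p^{8/3}=o(n)$ after smoothing (He et al., 2023). Chen, Fu, Tu and Zhang (2026) show that subgradient methods settle near the minimizer of a nonsmooth sample average and inherit its normal limit. For DP-SGD, the distance to that minimizer can equal or exceed the statistical error, so its distribution must be found as well.

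### 1.1 Contributions

1. We prove a finite-sample linear expansion of $\bar\theta_T$ for general convex losses (Theorem 1). It needs no differentiability of the loss, no regression structure and no entropy condition.
2. We obtain the three-component limit under one condition on the dimension and the tuning (Theorem 2). This contains Theorem 2 of Xia, Zhang and Cai (2025). We show that the condition is necessary up to $\log^{5/2}n$ (Theorem 3), and we identify the critical dimension as a function of the privacy budget.
3. We deduce private confidence intervals that need no Hessian estimate, and we apply the theory to quantile regression and active clipping.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_n$ for the empirical measure, and $Pf$ for $\int f\,dP$. Put $G(\theta)=Pg(\cdot;\theta)$ and $G_n(\theta)=P_ng(\cdot;\theta)$. The model, the dimension and all tuning parameters may depend on $n\ge3$, except for two fixed constants $K\ge1$ and $\alpha\in(1/2,1)$. Positive constants $c,C$ depend only on $K$ and $\alpha$ unless stated otherwise.

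## 2 Randomized Stochastic Subgradient Descent

The existing proof conditions on the data and linearizes (1.1) using the empirical Hessian. A simple example shows why a different argument is needed.

**Example 1.** Take $p=m=1$ and $l(z;\theta)=|z-\theta|$. The empirical risk is piecewise linear, so its second derivative is zero wherever it exists. Moreover, two arbitrarily close iterates on opposite sides of the sampled point are about $2\eta_t$ apart after one step. Thus the recursion has no useful local linearization and is not nonexpansive. Bassily et al. (2020) study the resulting instability in general.

We therefore place all smoothness conditions on the population.

**Assumption 1 (Convexity and sensitivity).** The functions $l$ and $g$ are jointly measurable, and $l(z;\cdot)$ is finite and convex on $\mathbb R^p$. For all $z,z',\theta$ and all unit vectors $v$,

$$
\|g(z;\theta)-g(z';\theta)\|\le\Delta\le K\sqrt p,\qquad P\exp\big(|v^\top\{g(\cdot;\theta)-G(\theta)\}|/K\big)\le2 .
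$$

**Assumption 2 (Population curvature).** We have $\|G(\theta)\|\le K\|\theta-\theta^*\|$ on $\mathbb R^p$. There is a symmetric $A$ with $K^{-1}I\preceq A\preceq KI$ such that, for $\theta,\theta'$ within distance $1/K$ of $\theta^*$,

$$
\|G(\theta)-A(\theta-\theta^*)\|\le K\|\theta-\theta^*\|^2,
$$

$$
\|G(\theta)-G(\theta')\|\le K\|\theta-\theta'\|,\qquad \langle G(\theta)-G(\theta'),\theta-\theta'\rangle\ge\|\theta-\theta'\|^2/K .
$$

Let $s^2=1/m+\sigma^2$, the scale of the noise variance per coordinate in one step.

**Assumption 3 (Tuning).** The starting point is deterministic, with $\|\theta_0-\theta^*\|\le K$. For some $t_0\ge1$,

$$
\eta_t=\eta\min\{1,(t_0/t)^\alpha\},\qquad \eta t_0\ge1/K,\qquad\eta^2t_0\le K,\qquad\eta ps^2\le K .
$$

A gradient with $p$ coordinates of order one has sensitivity of order $\sqrt p$, as Assumption 1 allows. For fixed $p$, the tail condition follows from bounded sensitivity. The usual schedule $\eta t^{-\alpha}$ is the case $t_0=1$. A choice that is always admissible is

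$$
\eta=1/t_0=1/(1+ps^2).
\tag{2.1}
$$

The results compare a standard error scale $\omega$ with a bias scale $\beta$:

$$
\omega^2=\frac1n+\frac1{mT}+\frac{\sigma^2}T,\qquad \beta=\frac pn+ps^2\eta_T+\frac1{\eta T}.
$$

The three terms of $\beta$ come from the data, the fluctuation of the iterates, and the starting point. Define

$$
\phi_{\rm stat}=-A^{-1}G_n(\theta^*),\qquad
\phi_{\rm sam}=-\frac1T\sum_{t=1}^TA^{-1}\{g_{B_t}(\theta^*)-G_n(\theta^*)\},\qquad
\phi_{\rm priv}=-\frac\sigma T\sum_{t=1}^TA^{-1}\xi_t .
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $1\le m\le n$, $\sigma\ge0$, and $\beta\log^{5/2}n\le\omega\le1$. Write*

$$
\bar\theta_T-\theta^*=\phi_{\rm stat}+\phi_{\rm sam}+\phi_{\rm priv}+R .
$$

*There is an event $\mathcal E$, determined by the data and of probability at least $1-C/n$, such that every deterministic unit vector $u$ satisfies*

$$
\mathbb E\big[|u^\top R|1_{\mathcal E}\big]\le C\omega\left\{\left(\frac{\beta\log^{5/2}n}{\omega}\right)^{1/2}+(T\eta_T)^{-1/2}\right\}.
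$$

The difficult part of $R$ is the increment of $G_n-G$ between $\theta^*$ and the data-dependent point $\theta_t$. A uniform bound gives at best the order $(p/n)^{3/4}$, whereas the theorem reaches $p$ close to $\sqrt n$ when $\omega\asymp n^{-1/2}$.

To avoid this loss, we construct a stable surrogate for each iterate. It is the endpoint of a proximal recursion that shares the batches and noise of (1.1) but is restarted at $\theta^*$ shortly before time $t$. The distance from the surrogate to $\theta_t$ is of second order. Replacing one record moves the surrogate by $O(\sqrt p\log n/n)$ on average over records, which permits a leave-two-out argument. The surrogate appears only in the proof, and the algorithm is unchanged.

The construction draws on stochastic proximal point methods (Asi and Duchi, 2019), stability through nonexpansive updates (Hardt et al., 2016), and second-moment bounds for stable algorithms (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2018).

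## 3 Limiting Distribution and Its Range of Validity

Let $S=P\{g(\cdot;\theta^*)g(\cdot;\theta^*)^\top\}$ and $V=A^{-1}SA^{-1}$. Put

$$
\Sigma_{\rm stat}=V/n,\qquad\Sigma_{\rm sam}=V/(mT),\qquad\Sigma_{\rm priv}=\sigma^2A^{-2}/T,
$$

and let $\Sigma$ be their sum.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\omega\le1$, and*

$$
\beta\log^{5/2}n=o(\omega).
\tag{3.1}
$$

*Let $U$ be a deterministic $q\times p$ matrix, with $q$ fixed and $\|U\|\le1$. Then*

$$
U(\bar\theta_T-\theta^*)=U\phi_{\rm stat}+U\phi_{\rm sam}+U\phi_{\rm priv}+o_p(\omega).
$$

*The joint law of the three terms, divided by $\omega$, is at bounded Lipschitz distance $o(1)$ from that of three independent centered Gaussian vectors with covariances $U\Sigma_{\rm stat}U^\top/\omega^2$, $U\Sigma_{\rm sam}U^\top/\omega^2$ and $U\Sigma_{\rm priv}U^\top/\omega^2$. In particular, for deterministic unit vectors $u$ with $u^\top Vu$ bounded away from zero,*

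$$
(u^\top\Sigma u)^{-1/2}\,u^\top(\bar\theta_T-\theta^*)\xrightarrow{d}N(0,1).
$$

The hypotheses of Xia, Zhang and Cai (2025, Theorem 2) imply Assumptions 1–3, as checked in Section D. They give $\omega\asymp n^{-1/2}$ and $\beta=O(n^{-\alpha})$, so (3.1) holds. Taking $U=I$ recovers their theorem.

Each of the three terms in $\beta$ is a real obstruction, even for smooth losses.

**Theorem 3.** *Take any $n,p,m,T,\sigma$ and any step sizes allowed by Assumption 3. Suppose $\omega\le1$ and $\beta\ge\epsilon\omega$ for some $\epsilon>0$. Then there are a model with an infinitely differentiable, strongly convex loss, a starting point with $\|\theta_0-\theta^*\|\le1$, and a unit vector $u$ such that*

$$
\mathbb E\arctan\{u^\top(\bar\theta_T-\theta^*)/\omega\}\le-c(K,\alpha,\epsilon)<0 .
$$

*The model has $S=I$ and $\Delta=2\sqrt p$, and it satisfies Assumptions 1 and 2 with a constant depending only on $K$.*

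Thus no centered Gaussian approximation holds over this class of models unless $\beta=o(\omega)$. The role of $p^2/n$ is classical for likelihood estimators (Portnoy, 1988). Belomestny et al. (2026) give related step-size lower bounds for one-dimensional SGD with fresh data.

We now calibrate the noise. The privacy notions are recalled in Section A.

**Corollary 1 (Fixed budget).** *Fix $\varepsilon>0$ and $\delta\in(0,1)$, and suppose Assumptions 1 and 2 hold and $\|\theta_0-\theta^*\|\le K$. There is $c_*=c_*(\varepsilon,\delta)>0$ such that DP-SGD with*

$$
m\le\sqrt n,\qquad\sigma=\Delta/m,\qquad T=\lfloor c_*n^2/m^2\rfloor
$$

*and the steps (2.1) is $(\varepsilon,\delta)$-DP. If $p^2\log^5n=o(n)$ and $u$ is as in Theorem 2, then*

$$
\sqrt n\,(u^\top Vu)^{-1/2}\,u^\top(\bar\theta_T-\theta^*)\xrightarrow{d}N(0,1).
$$

For a budget $\mu$ that may vanish, let $2\sqrt p\le\Delta\le K\sqrt p$ and consider two calibrations.

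- **(a)** Take $m\le\min(p,n)$, $\sigma=\Delta/m$ and $T=\lfloor(n\mu/m)^2\rfloor\ge1$. This is $(k,C_k\mu^2)$-RDP for each integer $k\ge2$, where $C_k$ depends only on $k$.
- **(b)** Take $m=n\le T$ and $\sigma=\Delta\sqrt T/(n\mu)$. This is $\mu$-GDP.

**Corollary 2 (Critical dimension).** *Under either calibration, $\omega\asymp n^{-1/2}+\sqrt p/(n\mu)$. Put*

$$
\chi=\frac p{\sqrt n}+\frac{p^{3/2}}{n\mu}.
$$

*If $\chi\le n^{-\epsilon}$ for a fixed $\epsilon>0$, then (3.1) holds for the steps (2.1) with any $\alpha\in(1/2,1)$ exceeding $1/(1+2\epsilon)$. If $\chi$ is bounded away from zero and $\omega\le1$, then Theorem 3 applies to every schedule in Assumption 3.*

For example, take $p\le n^{1/2-\epsilon}$ and calibration (a) with $m=p$ and $\mu=\sqrt{p/n}$. The algorithm then evaluates about $n$ subgradients, and all three Gaussian components have order $n^{-1/2}$. For smaller $\mu$, the privacy component dominates.

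## 4 Confidence Intervals without a Hessian

A plug-in interval based on the empirical Hessian is unavailable in Example 1. Theorem 2 can instead be combined with the group $t$-statistic of Ibragimov and Müller (2010).

Split the records by index into a fixed number $J\ge2$ of equal blocks, discarding fewer than $J$ records. Run (1.1) independently on each block, with the same starting point and tuning. Let $\hat a$ and $\hat s^2$ be the sample mean and sample variance of the $J$ values of $u^\top\bar\theta_T$.

**Theorem 4.** *Suppose each block satisfies the conditions of Theorem 2, with $u^\top Vu$ bounded away from zero. Then $\sqrt J(\hat a-u^\top\theta^*)/\hat s$ converges in distribution to Student's $t_{J-1}$. The joint release has the same privacy guarantee as one run on one block.*

The resulting $t$-interval accounts for all three variance components and uses no separate budget for covariance estimation. Its costs are the Student quantile and, under the calibrations above, a factor $J$ in the privacy variance.

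## 5 Examples and Active Gradient Clipping

Let $z=(x,y)$ with $y=x^\top\theta^*+e$. We use the following design conditions, with a fixed constant $K_0$.

**Assumption 4.** We have $\|x\|\le K_0\sqrt p$, $\mathbb Exx^\top\succeq I/K_0$, and $\mathbb E\exp(|v^\top x|/K_0)\le2$ for unit $v$. The conditional density $f_x$ of $e$ is bounded by $K_0$, is $K_0$-Lipschitz, and satisfies $f_x(0)\ge1/K_0$.

Section D verifies Assumptions 1 and 2 in both examples below. No moment of $e$ is required.

### 5.1 Quantile Regression

Suppose $\mathbb P(e\le0\mid x)=\tau$. The check loss has subgradient $g=x(1\{y\le x^\top\theta\}-\tau)$. Theorems 1, 2 and 4 apply with

$$
A=\mathbb E\{f_x(0)xx^\top\},\qquad S=\tau(1-\tau)\,\mathbb Exx^\top .
$$

The algorithm uses no smoothing and no bandwidth.

### 5.2 Clipped Least Squares

Clipping the least squares gradient at norm $\tau$ truncates the residual at $\pm c_x$, where $c_x=\tau/\|x\|$. The result is the gradient of a convex Huber-type loss (Song et al., 2021), which is not twice differentiable. Suppose $e$ is symmetric given $x$, and both $\tau/\sqrt p$ and $\|x\|/\sqrt p$ lie between positive constants. Then the same theorems apply with

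$$
A=\mathbb E[1\{|e|\le c_x\}xx^\top],\qquad S=\mathbb E[\min(e^2,c_x^2)xx^\top].
$$

Theorem 5 of Xia, Zhang and Cai (2025) takes the threshold so large that clipping is inactive near $\theta^*$. Here a constant fraction of the gradients may be clipped at $\theta^*$ itself.

## 6 Conclusion and Discussion

The three-component limit of DP-SGD requires smoothness only of the population risk. Over the class considered here, its validity is decided by the ratio $\beta/\omega$, up to a factor $\log^{5/2}n$. We do not know whether that factor can be removed. Our results concern a fixed number of contrasts and batches of fixed size. Simultaneous inference on all coordinates, random scaling for nonsmooth losses, and nonconvex losses are not treated.

# Supplementary Material

## A Privacy Definitions and Accounting

Let $M,M'$ be the output laws of a mechanism on any two datasets that differ in one record. The mechanism is $(\varepsilon,\delta)$-DP if $M(E)\le e^\varepsilon M'(E)+\delta$ for all events $E$. It is $(k,\varepsilon)$-RDP if the Rényi divergence of order $k$ between $M$ and $M'$ is at most $\varepsilon$. It is $\mu$-GDP if testing $M$ against $M'$ is at least as hard, at every level, as testing $N(0,1)$ against $N(\mu,1)$. We use three published facts.

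**(P1)** RDP parameters of a given order add under adaptive composition. Also, $(k,\varepsilon)$-RDP implies $(\varepsilon+\log(1/\delta)/(k-1),\delta)$-DP (Mironov, 2017, Propositions 1 and 3).

**(P2)** Apply a Gaussian mechanism, with noise standard deviation at least its sensitivity, to a uniformly random subset of size $m$. Its RDP parameter at an integer order $k\ge2$ is at most

$$
\frac1{k-1}\log\Big\{1+2\sum_{j=2}^k\binom kj(m/n)^je^{j(j-1)/2}\Big\}\le C_k(m/n)^2
$$

(Wang et al., 2019, Theorem 9).

**(P3)** An adaptive composition of $T$ Gaussian mechanisms, each with ratio of sensitivity to noise standard deviation at most $\mu/\sqrt T$, is $\mu$-GDP (Dong et al., 2022).

## B Auxiliary Lemmas

Translate so that $\theta^*=0$. Write $\mathbb E_*$ and $\mathbb P_*$ for conditioning on the data. Put $\eta_0=\eta$, which is at most $\sqrt K$, and

$$
\Lambda=\log n,\qquad\rho=\frac1{4K},\qquad\Theta_j=\{\|\theta\|\le j\rho\},\qquad H=G_n-G,
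$$

$$
\Gamma_t=\sum_{k=1}^t\eta_k,\qquad\nu_t=ps^2\eta_t\le K,\qquad r_0=\frac{p\Lambda^2}n,\qquad r(\theta)=r_0+\min(\|\theta\|^2,\|\theta\|).
$$

The increment of a finite convex function along a segment is the integral of any subgradient selection. Hence $l(z;\cdot)-l(z';\cdot)$ is $\Delta$-Lipschitz.

We need two facts about sampling without replacement. First, the variance of a batch mean is at most the variance under $P_n$ divided by $m$. Second, revealing the batch one index at a time gives a Doob martingale for $g_B(\theta)$ with increments of norm at most $\Delta/m$. Pinelis (1994, Theorem 3.5) then gives $\mathbb P_*(\|g_B(\theta)-G_n(\theta)\|>x)\le2\exp\{-mx^2/(2\Delta^2)\}$. Adding the Gaussian noise, we get, for every fixed $\theta$,

$$
\mathbb P_*\big(\|g_B(\theta)-G_n(\theta)+\sigma\xi\|>x\big)\le C\exp\{-cx^2/(ps^2)\}.
\tag{B.1}
$$

### B.1 Step Sizes

Following Polyak and Juditsky (1992), define

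$$
\Pi_{k,t}=\prod_{j=t+1}^k(I-\eta_jA),\qquad Q_t=\eta_t\sum_{k=t}^T\Pi_{k,t}.
$$

**Lemma B.1.** *Let $a>0$, and let $C_a$ depend also on $a$.*

*(i) We have $\sum_t\eta_t^2\le C$ and $\Gamma_T\le CT\eta_T$. Moreover,*

$$
\eta_k\le C_a\eta_te^{a(\Gamma_t-\Gamma_k)}\quad(k\le t),\qquad\sum_{k\ge0}e^{-a|\Gamma_t-\Gamma_k|}\le C_a/\eta_t .
$$

*(ii) Suppose nonnegative sequences satisfy $x_k\le e^{-a\eta_k+C\eta_k^2}x_{k-1}+C\eta_ky_k$ and $y_k\le Cy_te^{a(\Gamma_t-\Gamma_k)/2}$ for $j<k\le t$. Then $x_t\le C_a\{e^{-a(\Gamma_t-\Gamma_j)}x_j+y_t\}$.*

*(iii) We have $\sum_t\|\Pi_{t,0}\|\le C/\eta$, $\|Q_t\|\le C$, and $\sum_{t=1}^T\|Q_t-A^{-1}\|\le C/\eta_T$.*

*(iv) If $\eta T\ge1$, then $T\eta_T\ge c(\eta T)^{1-\alpha}$ and $p\omega^2\le C\beta$.*

*Proof.* (i) The first two bounds follow by summation. For the third, let $k'=\max(k,t_0)$. If $t\le2k'$, then $\eta_k\le2\eta_t$. Otherwise $\eta_k/\eta_t=(t/k')^\alpha$, while

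$$
\Gamma_t-\Gamma_k\ge t\eta_t/2\ge(t/k')^{1-\alpha}/(2K).
$$

This proves the third bound. Comparison with an integral gives $\sum_k\eta_ke^{-a|\Gamma_t-\Gamma_k|/2}\le C_a$. Since $\eta_t\le C_a\eta_ke^{a|\Gamma_t-\Gamma_k|/2}$ for all $k$, the fourth bound follows.

(ii) Unroll the recursion and use the same integral comparison.

(iii) The inequality $|1-x|\le e^{-x+x^2}$ gives $\|\Pi_{k,t}\|\le Ce^{-(\Gamma_k-\Gamma_t)/K}$. The first two bounds follow from (i). For the third, use the telescoping identity employed by Xia, Zhang and Cai (2025):

$$
Q_t-A^{-1}=\sum_{k=t}^T(\eta_t-\eta_{k+1})\Pi_{k,t}-A^{-1}\Pi_{T+1,t}.
$$

Write $\eta_t-\eta_{k+1}=\sum_{j=t}^k(\eta_j-\eta_{j+1})$ and sum first over $t\le j$ and $k\ge j$. By (i), the total is at most $C\sum_{j\le T}(\eta_j-\eta_{j+1})/\eta_j^2+C/\eta_{T+1}\le C/\eta_T$.

(iv) The product $T\eta_T$ equals $\eta T$ if $T\le t_0$, and $(\eta t_0)^\alpha(\eta T)^{1-\alpha}$ otherwise. In particular, $ps^2/T\le Cps^2\eta_T$. ∎

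### B.2 Consequences of Convexity

For the rest of Section B, assume the hypotheses of Theorem 1. They imply $r_0\le\Lambda^{-1/2}$ and $p\le n$. We may take $n\ge n_0(K,\alpha)$, because for smaller $n$ the theorem holds with $\mathcal E=\emptyset$. Thus $r_0$ is smaller than any prescribed constant.

**Lemma B.2.** *Let $f(z;\cdot)$ be convex with subgradient $f'(z;\cdot)$. Fix $\theta$ and put*

$$
D(x)=f(z;\theta+x)-f(z;\theta)-f'(z;\theta)^\top x,\qquad e(x)=f'(z;\theta+x)-f'(z;\theta).
$$

*Suppose a probability measure $\mathbb Q$ on $z$ and a number $r\ge0$ satisfy $\mathbb QD(x)\le C(\|x\|^2+r^2)$ for all $x$. Then, for unit $v$ and $\gamma\ge0$:*

*(a) $\mathbb Q\sup_{\|y\|\le\gamma}D(y)\le C(p\gamma^2+r^2)$.*

*(b) $\mathbb Q|v^\top e(x)|\le C(\|x\|+r)$ and $\mathbb Q\|e(x)\|\le C\sqrt p(\|x\|+r)$.*

*(c) $\mathbb Q\sup_{\|y\|\le\gamma}|v^\top e(y)|\le C(\sqrt p\,\gamma+r)$, in outer expectation.*

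*Proof.* The function $D$ is convex and nonnegative with $D(0)=0$, so it is nondecreasing along rays. Let $\xi\sim N(0,I_p)$. For every unit $w$, conditional Jensen's inequality gives

$$
\mathbb E_\xi D(\gamma\xi)\ge\mathbb E_\xi D(\gamma ww^\top\xi)\ge\mathbb P(w^\top\xi\ge1)\,D(\gamma w).
$$

Take the supremum over $w$ and integrate to get (a).

Since $e(y)\in\partial D(y)$, every $a>0$ satisfies

$$
a|v^\top e(y)|\le D(y+av)+D(y-av)\le D(2y)+\tfrac12\{D(2av)+D(-2av)\}.
$$

Taking $y=x$ and $a=\|x\|+r$ proves the first part of (b). The second part follows from $\|e\|=\sqrt{\pi/2}\,\mathbb E_\xi|\xi^\top e|$. For (c), take $a=\sqrt p\,\gamma+r$ and apply (a). If either choice of $a$ is zero, the claim is trivial. ∎

Let $D(z;\theta,x)$ denote this remainder for $f=l$. For $\theta\in\Theta_3$ and all $x$,

$$
PD(\cdot;\theta,x)\le\langle G(\theta+x)-G(\theta),x\rangle\le C\|x\|^2 .
$$

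Here we use local Lipschitz continuity when $\|x\|\le\rho$, and the global growth bound otherwise. So Lemma B.2 applies on $\Theta_3$ with $\mathbb Q=P$ and $r=0$.

For $w,w'\in\Theta_3$ and unit $v$, let $X=v^\top\{g(\cdot;w)-g(\cdot;w')\}$. Then $P|X|\le C\|w-w'\|$ and $Pe^{|X|/C}\le2$. Use

$$
P|X|^k\le M^{k-1}P|X|+(PX^{2k})^{1/2}P(|X|>M)^{1/2}
$$

with $M=C\Lambda$. This gives, for all integers $k\ge2$,

$$
P|X|^k\le k!\,(C\Lambda)^{k-1}(\|w-w'\|+1/n).
\tag{B.2}
$$

### B.3 The Empirical Risk

The next lemma shows that the empirical risk is smooth and curved at scales above $r_0$. Increment bounds like (B.3) are standard in nonsmooth M-estimation; see He and Shao (2000). Here the bound follows from convexity and Assumptions 1 and 2.

Let $\Psi(\theta)=\operatorname{dist}(\theta,\Theta_1)^2/2$, a convex function with a 1-Lipschitz gradient. Put $\tilde l=l+\Psi$ and $\tilde g=g+\nabla\Psi$, and let $\tilde D$ be the corresponding remainder. We write $\operatorname{Var}_n$ for the variance under $P_n$, summed over coordinates for a vector.

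**Lemma B.3.** *There is an event $\mathcal E$, determined by the data and of probability at least $1-1/n$, on which the following hold for all $w,w'\in\Theta_2$ and all $\theta,x\in\mathbb R^p$:*

$$
\|H(w)-H(w')\|\le C\{(r_0\|w-w'\|)^{1/2}+r_0\},
\tag{B.3}
$$

$$
\|G_n(\theta)\|\le C(\|\theta\|+\sqrt{r_0}),
\tag{B.4}
$$

$$
\langle G_n(\theta),\theta\rangle\ge c\min(\|\theta\|^2,\|\theta\|)-Cr_0,
\tag{B.5}
$$

$$
\|G_n(\theta+x)-G_n(\theta)\|\le C\{\|x\|+r(\theta)\},
\tag{B.6}
$$

$$
c\|x\|^2-Cr(\theta)^2\le P_n\tilde D(\cdot;\theta,x)\le C\{\|x\|^2+r(\theta)^2\},
\tag{B.7}
$$

$$
\operatorname{Var}_n\{g(\cdot;\theta+x)-g(\cdot;\theta)\}\le Cp\{\|x\|+r(\theta)\}.
\tag{B.8}
$$

*Proof.* Take a $1/2$-net of the unit sphere and an $n^{-3}$-net of the ball of radius $\sqrt p$. Each has at most $e^{Cp\Lambda}$ points. For $\theta$ in the ball, let $\theta^\circ$ be its nearest net point. For $v$ in the first net, put $\theta^\pm=\theta^\circ\pm v/n$. At these points, $\|G_n\|\le\|G\|+\Delta\le Cn$. Monotonicity of $G_n$ therefore gives

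$$
v^\top G_n(\theta^-)-C/n\le v^\top G_n(\theta)\le v^\top G_n(\theta^+)+C/n .
\tag{B.9}
$$

Apply Bernstein's inequality, using Assumption 1 and (B.2), and take a union bound. With probability at least $1-1/n$, for every $v$ in the net and all points $y,y'$ of the form $\theta^\pm$,

$$
|v^\top H(y)|\le C\sqrt{r_0},\qquad |v^\top\{H(y)-H(y')\}|\le C\{(r_0\|y-y'\|)^{1/2}+r_0\},
$$

where the second bound is asserted only for $y,y'\in\Theta_3$. Call this event $\mathcal E$.

By (B.9) and the Lipschitz property of $G$, we have $v^\top\{H(w)-H(w')\}\le v^\top\{H(w^+)-H(w'^-)\}+C/n$. Maximizing over $v$ proves (B.3). Likewise, (B.9) gives (B.4) for $\|\theta\|\le\sqrt p$. For larger $\theta$, we have $\|G_n(\theta)\|\le K\|\theta\|+\Delta\le2K\|\theta\|$.

On $\Theta_1$, these bounds give $\|H\|\le C\sqrt{r_0}$, so $\langle G_n(\theta),\theta\rangle\ge\|\theta\|^2/(2K)-Cr_0$. The radial component of $G_n$ is thus at least $\rho/(4K)$ on the boundary of $\Theta_1$. It is nondecreasing along rays, which proves (B.5).

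If $\theta\in\Theta_1$ and $\|x\|\le\rho$, then (B.6) follows from (B.3). Otherwise $\|x\|+r(\theta)\ge c(1+\|\theta\|+\|x\|)$, and it follows from (B.4). Since $P_nD\le\langle G_n(\theta+x)-G_n(\theta),x\rangle$, the upper bound in (B.7) holds for both $D$ and $\tilde D$.

For the lower bound, first let $\theta\in\Theta_1$. If $\|x\|\le\rho$, integration along the segment and (B.3) give

$$
P_nD\ge\|x\|^2/(2K)-C\{(r_0\|x\|)^{1/2}+r_0\}\|x\|\ge c\|x\|^2-Cr_0^2 .
$$

The inequality $D(z;\theta,x)\ge D(z;\theta,x/4)$ extends this to $\|x\|\le4\rho$. For larger $x$, we have $\tilde D\ge\Psi(\theta+x)\ge\|x\|^2/8$. If $\theta\notin\Theta_1$, then $\|\theta\|\le r(\theta)/\rho$, and the remainder of $\Psi$ alone is at least

$$
\tfrac12(\|x\|-2\|\theta\|)_+^2-\tfrac12\|\theta\|^2-\|\theta\|\|x\|\ge c\|x\|^2-C\|\theta\|^2 .
$$

Finally, the increments in (B.8) lie within $2\Delta$ of their mean. Their variance is therefore at most $4\Delta$ times their mean norm. Lemma B.2(b) with $\mathbb Q=P_n$ proves (B.8). ∎

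### B.4 Moments of the Iterates

Define

$$
b_t=r_0+\nu_t+\eta_t^2+e^{-c_0\Gamma_t}.
$$

Here $c_0>0$ is a quarter of the smaller of the two contraction rates in the next two proofs. Those rates do not depend on $c_0$. By Lemma B.1,

$$
b_t\le C,\qquad b_k\le Cb_te^{c_0(\Gamma_t-\Gamma_k)}\quad(k\le t),\qquad\bar b:=\frac1T\sum_{t=0}^{T-1}b_t\le C\Lambda^2\beta .
\tag{B.10}
$$

**Lemma B.4.** *On $\mathcal E$, we have $\mathbb E_*\|\theta_t\|^4\le Cb_t^2$ for all $t\ge0$.*

*Proof.* The drift in (B.5) is only linear far from the origin, so we use an exponential Lyapunov function, in the spirit of Hajek (1982). By (B.4) and (B.5),

$$
\|\theta-\eta_tG_n(\theta)\|^2\le(1+C_1\eta_t^2)\|\theta\|^2-c\eta_t\min(\|\theta\|^2,\|\theta\|)+C\eta_tr_0 .
$$

Let $\pi_t^2=\prod_{k=1}^t(1+C_1\eta_k^2)\in[1,C]$. Put $x_t=\theta_t/\pi_t$, and let $x_t'$ be its conditional mean given the data and the past. With $y=\|x_{t-1}\|$ and $y'=\|x_t'\|$,

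$$
y'^2\le y^2-c\eta_t\min(y^2,y)+C\eta_tr_0 .
$$

Let $\varphi(y)=(\cosh ay-1)^2$ with $a\in(0,1]$. Constants below are independent of $a$ until it is chosen.

If $y^2\ge C_2r_0$, with $C_2$ large, then $y-y'\ge c_1\eta_t\min(y,1)$. The derivative $(\log\varphi)'(y)=2a\coth(ay/2)$ is decreasing and at least $\max(2a,4/y)$. Hence $\varphi(y')\le e^{-2ac_1\eta_t}\varphi(y)$. If $y^2<C_2r_0$, then $\varphi(y)\le Cr_0^2$ and $\varphi(y')\le\varphi(y)+C\eta_tr_0^2$, because $d\varphi/d(y^2)\le Cr_0$ on the relevant range. In both cases,

$$
\varphi(y')\le e^{-2ac_1\eta_t}\varphi(y)+C\eta_tr_0^2 .
$$

Next we add the noise. The Hessian of $x\mapsto\varphi(\|x\|)$ has norm at most $\varphi''(\|x\|)$, and $\varphi''=a^2(4\varphi+6\sqrt\varphi)$. For $d\ge0$, we have $\sqrt{\varphi(y+d)}\le2e^d\sqrt{\varphi(y)}+d^2e^d$. Therefore

$$
\varphi''(y'+d)\le Ca^2e^{3d}\{\varphi(y')+\sqrt{\varphi(y')}+d^2\}.
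$$

Take $d=\|x_t-x_t'\|$. By (B.1) and $\eta_t\nu_t\le C$, the conditional mean of $d^{2j}e^{3d}$ is at most $C(\eta_t\nu_t)^j$ for $j=1,2$. By Taylor's formula, the conditional mean of $\varphi(\|x_t\|)$ is at most

$$
\varphi(y')+Ca^2\eta_t\nu_t\{\varphi(y')+\sqrt{\varphi(y')}+\eta_t\nu_t\}\le(1+Ca^2\eta_t)\varphi(y')+C\eta_t\nu_t^2 .
$$

Fix $a$ small enough that $Ca\le c_1$. Then

$$
\mathbb E_*\varphi(\|x_t\|)\le e^{-ac_1\eta_t}\mathbb E_*\varphi(\|x_{t-1}\|)+C\eta_t(r_0+\nu_t)^2 .
$$

Lemma B.1(ii) and $\varphi(y)\ge a^4y^4/4$ finish the proof. ∎

### B.5 A Stable Surrogate

Let $\mathcal U=(B_k,\xi_k)_{k\ge1}$ be the randomness of the algorithm.

**Lemma B.5.** *For each $t\ge0$ there is a function $W_t$ of the data and $\mathcal U$, with values in $\Theta_1$, that has the following properties.*

*(a) For every dataset, replacing $z_i$ changes $W_t$ by at most $\gamma_i$. The numbers $\gamma_i$ depend only on $t$ and $\mathcal U$, and $n^{-1}\sum_i\gamma_i\le C\sqrt p\,\Lambda/n$.*

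*(b) On $\mathcal E$, we have $\mathbb E_*\|W_t-\theta_t\|\le Cb_t$.*

*Proof.* Let $j$ be the largest index in $\{0,\dots,t\}$ with $\Gamma_t-\Gamma_j\ge C_3\Lambda$, and let $j=0$ if there is none. The constant $C_3$ is chosen below. A subscript $B$ denotes a batch average. Start from $w_j=0$ and define, for $j<k\le t$,

$$
\hat w_k=\arg\min_w\Big\{\tilde l_{B_k}(w)-g_{B_k}(0)^\top w+\frac{\|w-w_{k-1}\|^2}{2\eta_k}\Big\},\qquad
w_k=\hat w_k-\eta_k\{g_{B_k}(0)+\sigma\xi_k\}.
$$

Let $W_t$ be the projection of $w_t$ onto $\Theta_1$.

*Stability.* The map $w_{k-1}\mapsto w_k$ is a translated proximal map, so it is nonexpansive. If $i\in B_k$, replacing $z_i$ adds a $(2\Delta/m)$-Lipschitz function to a $(1/\eta_k)$-strongly convex objective. For fixed $w_{k-1}$, this moves $\hat w_k$ by at most $2\eta_k\Delta/m$ and $w_k$ by at most $3\eta_k\Delta/m$. We may therefore take

$$
\gamma_i=\frac{3\Delta}m\sum_{k=j+1}^t\eta_k1\{i\in B_k\}.
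$$

Their sum is $3\Delta(\Gamma_t-\Gamma_j)\le C\sqrt p\,\Lambda$, which proves (a).

*One step of the comparison.* Put $d_k=w_k-\theta_k$. Fix $k$, and abbreviate $\theta=\theta_{k-1}$, $d=d_{k-1}$, $r=r(\theta)$, $B=B_k$ and $\mathcal D(x)=\tilde D_B(\theta,x)$. Define

$$
h=\tilde g_B(\theta)-\tilde g_B(0),\qquad h'=\tilde g_B(\theta+d/2)-\tilde g_B(\theta).
$$

Since $\tilde g_B(0)=g_B(0)$, optimality gives $\hat w_k=w_{k-1}-\eta_k(h+\zeta)$ for some $\zeta\in\partial\mathcal D(\hat w_k-\theta)$. With $d^+=d-\eta_k\zeta$, we get

$$
\hat w_k-\theta=d^+-\eta_kh,\qquad d_k=d^+-\eta_k\nabla\Psi(\theta).
$$

Use in turn the subgradient inequality for $\zeta$, midpoint convexity, and $h'\in\partial\mathcal D(d/2)$:

$$
\begin{aligned}
\zeta^\top d^+&\ge\mathcal D(d^+-\eta_kh)-\mathcal D(-\eta_kh)\\
&\ge2\mathcal D(d^+/2)-\mathcal D(\eta_kh)-\mathcal D(-\eta_kh)\\
&\ge2\mathcal D(d/2)-\eta_k\zeta^\top h'-\mathcal D(\eta_kh)-\mathcal D(-\eta_kh).
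\end{aligned}
$$

Now $\|d^+\|^2=\|d\|^2-2\eta_k\zeta^\top d^+-\eta_k^2\|\zeta\|^2$ and $2\zeta^\top h'-\|\zeta\|^2\le\|h'\|^2$. Hence

$$
\|d^+\|^2\le\|d\|^2-4\eta_k\mathcal D(d/2)+\eta_k^2\|h'\|^2+2\eta_k\{\mathcal D(\eta_kh)+\mathcal D(-\eta_kh)\}.
\tag{B.11}
$$

*Averaging over the batch.* Work on $\mathcal E$, and let $\mathbb E_B$ denote expectation given the data and the past. By (B.7), $\mathbb E_B\mathcal D(d/2)\ge c\|d\|^2-Cr^2$. By (B.6), (B.8) and $\eta_kp/m\le\nu_k$,

$$
\eta_k^2\mathbb E_B\|h'\|^2\le C\eta_k^2(\|d\|+r)^2+C\eta_k\nu_k(\|d\|+r).
$$

The same bounds with $x=-\theta$ give $\eta_k^2\mathbb E_B\|h\|^2\le C(\eta_k^2\|\theta\|^2+r^2+\nu_k^2)$.

In the last term of (B.11), both $\mathcal D$ and $h=h_B$ depend on the batch. To separate them, draw $i$ uniformly from $\{1,\dots,n\}$, independently of $B$. Let $B'=B$ if $i\in B$. Otherwise, obtain $B'$ by replacing a uniformly chosen element of $B$ with $i$. By symmetry, $B'$ is a uniform batch and $i$ is uniform in $B'$. Also $\|h_{B'}-h_B\|\le2\Delta/m$. Convexity, (B.7) and Lemma B.2(a) give

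$$
\begin{aligned}
\mathbb E_B\mathcal D(\pm\eta_kh)&=\mathbb E_{i,B'}\tilde D(z_i;\theta,\pm\eta_kh_{B'})\\
&\le\tfrac12\mathbb E_BP_n\tilde D(\cdot;\theta,\pm2\eta_kh_B)+\tfrac12P_n\sup_{\|y\|\le4\eta_k\Delta/m}\tilde D(\cdot;\theta,y)\\
&\le C(\eta_k^2\|\theta\|^2+r^2+\nu_k^2).
\end{aligned}
$$

The last step uses $p(\eta_k\Delta/m)^2\le K^2\nu_k^2$.

*Iteration.* Insert these bounds into (B.11). Use $\|\nabla\Psi(\theta)\|\le r/\rho$, $r\le r_0+\|\theta\|^2$, and Young's inequality. For some $c_2>0$,

$$
\mathbb E_B\|d_k\|^2\le e^{-c_2\eta_k+C\eta_k^2}\|d_{k-1}\|^2+C\eta_k(r_0^2+\nu_k^2+\eta_k^4+\|\theta_{k-1}\|^4).
$$

By Lemma B.4 and (B.10), the last parenthesis has $\mathbb E_*$-mean at most $Cb_k^2$. Also $\mathbb E_*\|d_j\|^2=\mathbb E_*\|\theta_j\|^2\le C$. Lemma B.1(ii) yields

$$
\mathbb E_*\|d_t\|^2\le Ce^{-c_2(\Gamma_t-\Gamma_j)}+Cb_t^2 .
$$

Take $C_3=2/c_2$. The exponential is at most $n^{-2}\le b_t^2$ if $j>0$, and at most $e^{-2c_0\Gamma_t}\le b_t^2$ if $j=0$. Finally,

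$$
\|W_t-\theta_t\|\le\|d_t\|+\operatorname{dist}(\theta_t,\Theta_1)\le\|d_t\|+\|\theta_t\|^2/\rho,
$$

which proves (b). ∎

### B.6 The Empirical Process along the Iterates

**Lemma B.6.** *Let $v$ be a deterministic unit vector. Put $\kappa=(\Lambda/n)^{1/2}$ and $X(z;w)=v^\top\{g(z;w)-g(z;0)\}$. For every $t\ge0$,*

$$
\mathbb E\big[|v^\top\{H(\theta_t)-H(0)\}|1_{\mathcal E}\big]\le C(b_t+\sqrt{\kappa b_t}),
\tag{B.12}
$$

$$
\mathbb E\big[\operatorname{Var}_n\{X(\cdot;\theta_t)\}1_{\mathcal E}\big]\le C(pb_t+\Lambda\sqrt{b_t}).
\tag{B.13}
$$

*Proof.* Write $W=W_t$. Let $W^i$ be its value when $z_i$ is replaced by a fixed point of the sample space. Let $W^{ij}$ be its value when both $z_i$ and $z_j$ are so replaced. Lemmas B.4 and B.5, with $\mathbb P(\mathcal E^c)\le1/n$, give

$$
n^{-1}\sum_i\mathbb E\|W^i\|\le C\sqrt{b_t}.
\tag{B.14}
$$

Note that $\kappa\le\sqrt{r_0}\le\min(\rho,\sqrt{b_t})$.

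*Leaving one record out.* Given $\mathcal U$ and the other records, $W^i$ and $\gamma_i$ are fixed, $z_i\sim P$, and $\|W-W^i\|\le\gamma_i$. Lemma B.2(c) therefore gives, for each fixed $y$ with $\|y\|\le\kappa$,

$$
\frac1n\sum_i\mathbb E|X(z_i;W+y)-X(z_i;W^i+y)|\le\frac{C\sqrt p}n\sum_i\mathbb E\gamma_i\le Cr_0 .
\tag{B.15}
$$

Average $X$ over a short segment in the direction $v$:

$$
F(z;w)=\int_0^1X(z;w+a\kappa v)\,da=\frac{l(z;w+\kappa v)-l(z;w)}\kappa-v^\top g(z;0).
$$

Put $\psi_i=F(z_i;W^i)-PF(\cdot;W^i)$. The map $w\mapsto PF(\cdot;w)$ is $K$-Lipschitz on $\Theta_1$. Together with (B.15), this gives

$$
\mathbb E\Big|(P_n-P)F(\cdot;W)-\frac1n\sum_i\psi_i\Big|\le Cr_0 .
\tag{B.16}
$$

*Leaving two records out.* For $w,w'\in\Theta_1$, let $w_a=w+a(w'-w)$. The second expression for $F$ shows that

$$
F(z;w')-F(z;w)=\frac1\kappa\int_0^1(w'-w)^\top\{g(z;w_a+\kappa v)-g(z;w_a)\}\,da .
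$$

By (B.2), its second moment under $P$ is at most $C\Lambda\|w'-w\|^2/\kappa$.

For $i\ne j$, let $\psi_{ij}=F(z_i;W^{ij})-PF(\cdot;W^{ij})$. Both $\psi_i$ and $\psi_{ij}$ integrate to zero over $z_i$, and $\psi_{ij}$ does not involve $z_j$. Hence the products $\psi_{ij}\psi_j$, $\psi_i\psi_{ji}$ and $\psi_{ij}\psi_{ji}$ have mean zero. Cauchy–Schwarz, conditionally on $\mathcal U$, gives

$$
\mathbb E\psi_i\psi_j=\mathbb E(\psi_i-\psi_{ij})(\psi_j-\psi_{ji})\le C(\Lambda/\kappa)\,\mathbb E\gamma_i\gamma_j .
$$

By (B.2) and (B.14), $n^{-1}\sum_i\mathbb E\psi_i^2\le C\Lambda\sqrt{b_t}$. Consequently,

$$
\mathbb E\Big(\frac1n\sum_i\psi_i\Big)^2\le\frac{C\Lambda\sqrt{b_t}}n+\frac{Cp\Lambda^3}{\kappa n^2}=C(\kappa^2\sqrt{b_t}+\kappa r_0)\le C\kappa b_t .
\tag{B.17}
$$

*Returning to the iterate.* We have

$$
v^\top\{H(\theta_t)-H(0)\}-(P_n-P)F(\cdot;W)=\int_0^1v^\top\{H(\theta_t)-H(W+a\kappa v)\}\,da .
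$$

Work on $\mathcal E$. If $\theta_t\in\Theta_2$, then (B.3) bounds the absolute value by $C(\|\theta_t-W\|+r_0+\sqrt{\kappa r_0})$. Otherwise (B.4) bounds it by $C\|\theta_t\|^2$. Lemmas B.4 and B.5, with (B.16) and (B.17), now prove (B.12).

For (B.13), the bound (B.8) gives, on $\mathcal E$,

$$
\operatorname{Var}_n\{X(\cdot;\theta_t)\}\le Cp\{\|W-\theta_t\|+r(\theta_t)\}+2P_nX(\cdot;W)^2 .
$$

The first term contributes at most $Cpb_t$. Since $|X|\le C\sqrt p$ on $\Theta_1$, we obtain from (B.15), (B.2) and (B.14) that

$$
\mathbb EP_nX(\cdot;W)^2\le\frac1n\sum_i\mathbb EX(z_i;W^i)^2+C\sqrt p\,r_0\le C(\Lambda\sqrt{b_t}+pb_t).\qquad\blacksquare
$$

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

Define

$$
N_t=G(\theta_{t-1})-A\theta_{t-1},\qquad E_t=H(\theta_{t-1})-H(0),
$$

$$
M_t=(g_{B_t}-G_n)(\theta_{t-1})-(g_{B_t}-G_n)(0).
$$

Since $G(0)=0$, we have $g_{B_t}(\theta_{t-1})=A\theta_{t-1}+g_{B_t}(0)+N_t+E_t+M_t$. Unrolling (1.1) gives

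$$
\bar\theta_T=\frac1T\sum_{t=1}^T\Pi_{t,0}\theta_0-\frac1T\sum_{t=1}^TQ_t\{g_{B_t}(0)+\sigma\xi_t+N_t+E_t+M_t\}.
\tag{C.1}
$$

The vectors $Q_tu$ are deterministic and bounded. We bound each contribution to $\mathbb E[|u^\top R|1_{\mathcal E}]$.

The starting point contributes at most $C/(\eta T)\le C\beta$.

Assumption 2 gives $\|N_t\|\le C\|\theta_{t-1}\|^2$ on all of $\mathbb R^p$. By Lemma B.4, (B.12) and Jensen's inequality, the terms $N_t$ and $E_t$ contribute at most

$$
C\{\bar b+(\kappa\bar b)^{1/2}\}\le C(\omega\beta\Lambda^{5/2})^{1/2}.
$$

Here we used (B.10), $\kappa\le\sqrt\Lambda\,\omega$ and $\beta\Lambda^{5/2}\le\omega$.

Given the data, the $M_t$ are martingale differences. By (B.13) and $p\omega^2\le C\beta$,

$$
\mathbb E\Big[\Big(\frac1T\sum_tu^\top Q_tM_t\Big)^21_{\mathcal E}\Big]\le\frac{C(p\bar b+\Lambda\bar b^{1/2})}{mT}\le C\omega^2\Lambda^2(p\beta+\sqrt\beta)\le C\omega\beta\Lambda^2 .
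$$

It remains to replace $Q_t$ by $A^{-1}$ in front of $g_{B_t}(0)+\sigma\xi_t$. Split this vector into $G_n(0)$ and a remainder. Given the data, the remainders are centered and independent. By Lemma B.1(iii), the replacement error has $L^2$ norm at most

$$
\frac C{T\sqrt n}\sum_t\|Q_t-A^{-1}\|+\frac{Cs}T\Big(\sum_t\|Q_t-A^{-1}\|^2\Big)^{1/2}\le\frac{C\omega}{\sqrt{T\eta_T}} .
$$

The term left after this replacement is $\phi_{\rm stat}+\phi_{\rm sam}+\phi_{\rm priv}$. ∎

### C.2 Proof of Theorem 2

Condition (3.1) implies $\eta T\to\infty$. Hence $T\to\infty$ and, by Lemma B.1(iv), $T\eta_T\to\infty$. Theorem 1 gives $UR=o_p(\omega)$.

For the linear terms we use the conditioning argument of Xia, Zhang and Cai (2025). The three normalized covariance matrices are bounded, so it suffices to treat subsequences along which they converge. Let $u=U^\top a$ for a fixed $a\in\mathbb R^q$, and put $y(z)=u^\top A^{-1}g(z;0)$. This variable is centered and has a bounded fourth moment. Lyapunov's theorem therefore applies to $u^\top\phi_{\rm stat}/\omega$.

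Given the data, $u^\top\phi_{\rm sam}/\omega$ is a sum of $T$ independent centered variables, with total variance

$$
\frac{n-m}{n-1}\,\frac{\operatorname{Var}_n(y)}{mT\omega^2}=\frac{u^\top Vu}{mT\omega^2}+O_p(n^{-1/2}+T^{-1}).
$$

A convex function of a sample mean has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). With the Marcinkiewicz–Zygmund inequality, this bounds the sum of the conditional third absolute moments by

$$
CTm^{-3/2}(T\omega)^{-3}P_n|y|^3=O_p(T^{-1/2}).
$$

So the conditional characteristic function of $U\phi_{\rm sam}/\omega$ converges in probability to the stated nonrandom Gaussian limit. As $\phi_{\rm stat}$ is a function of the data, their joint characteristic function factorizes in the limit. The term $\phi_{\rm priv}$ is exactly Gaussian and independent of both. For the last assertion, note that $u^\top\Sigma u\asymp\omega^2$ when $u^\top Vu$ is bounded below. ∎

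### C.3 Proof of Theorem 3

Let $z$ be uniform on $\{-1,1\}^p$, let $u$ be the first coordinate vector, and let $\lambda=1/(2K)$. Define

$$
l(z;\theta)=\lambda\{\|\theta\|^2/2+a\Phi(\theta)\}-z^\top\theta,\qquad\Phi(\theta)=u^\top\theta\,\frac{\|\theta\|^2}{1+\|\theta\|^2}.
$$

The gradient and Hessian of $\Phi$ vanish at zero. Its second and third derivatives are bounded in operator norm by absolute constants. For small $a>0$, the model thus has all the stated properties, with $\theta^*=0$ and $A=\lambda I$. Moreover,

$$
\tfrac12\min(\|\theta\|^2,1)\le u^\top\nabla\Phi(\theta)=\frac{\|\theta\|^2}{1+\|\theta\|^2}+\frac{2(u^\top\theta)^2}{(1+\|\theta\|^2)^2}\le3\min(\|\theta\|^2,1).
\tag{C.2}
$$

Since $\lambda\eta\le1/2$, we may regard $\Pi_{k,t}$ and $Q_t$ as positive scalars. In the identity (C.1), $E_t=M_t=0$. For $\theta_0\in\{0,-u\}$, we get $u^\top\bar\theta_T=Y-X$, where

$$
Y=-\frac1T\sum_tQ_tu^\top\{g_{B_t}(0)+\sigma\xi_t\},
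$$

$$
X=-\frac{u^\top\theta_0}T\sum_t\Pi_{t,0}+\frac{\lambda a}T\sum_tQ_tu^\top\nabla\Phi(\theta_{t-1})\ge0 .
$$

The variable $Y$ is symmetric, and $\mathbb EY^2\le C\omega^2$. We show that one of the two starting points gives

$$
\mathbb P\{X\ge c\min(\beta,1)\}\ge c .
\tag{C.3}
$$

This suffices. Indeed, $\min(\beta,1)\ge\min(\epsilon,1)\omega$. By Chebyshev's inequality, $X/\omega$ is then bounded below and $|Y|/\omega$ is bounded above on an event whose probability is bounded away from zero. The theorem follows because $X\ge0$, $\arctan$ is strictly increasing, and $\mathbb E\arctan(Y/\omega)=0$.

Let $M$ be a large constant. Suppose first that $\eta T\le M$ or $1/(\eta T)\ge\beta/2$. With $\theta_0=-u$,

$$
X\ge\frac1T\sum_{t=1}^T(1-\lambda\eta)^t\ge c\min\{1,1/(\eta T)\},
$$

which gives (C.3).

Otherwise take $\theta_0=0$ and put $e_t=p/n+\nu_t$, so that $e_T\ge\beta/2$. By choosing $M$ large, we make $T$ and $T\eta_T$ larger than any prescribed constant. For fixed $t$, let $\pi_k=\eta_k\Pi_{t,k}$ and

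$$
x_t=-\sum_{k=1}^t\pi_k\{g_{B_k}(0)+\sigma\xi_k\}.
$$

Direct calculation gives $\mathbb E\|x_t\|^2=p\{s^2\sum_k\pi_k^2+n^{-1}\sum_{j\ne k}\pi_j\pi_k\}$. Telescoping and Lemma B.1 give

$$
\sum_k\pi_k=\frac{1-\Pi_{t,0}}\lambda,\qquad\frac{\eta_t(1-\Pi_{t,0}^2)}{2\lambda}\le\sum_k\pi_k^2\le C\eta_t .
$$

As $s^2\ge1/n$, it follows that $\mathbb E\|x_t\|^2\ge ce_t$ for $T/4\le t\le T$. Split $x_t$ into a multiple of $G_n(0)$ and a martingale. Burkholder's inequality and (B.1) then give $\|x_t\|_{L^4}\le C\sqrt{e_t}$ for all $t$.

Next, $\theta_t-x_t=-\lambda a\sum_k\pi_k\nabla\Phi(\theta_{k-1})$ and $\|\nabla\Phi(\theta)\|\le C\|\theta\|$. Let $m_*=\max_{t\le T}\|\theta_t\|_{L^4}/\sqrt{e_t}$, which is finite. Lemma B.1 gives

$$
\|\theta_t-x_t\|_{L^4}\le Cam_*\sqrt{e_t},
$$

with $C$ independent of $a$. Thus $m_*\le C+Cam_*$. Fixing $a$ small, we obtain $\mathbb E\|\theta_t\|^4\le Ce_t^2$ for $t\le T$, and $\mathbb E\|\theta_t\|^2\ge ce_t$ for $T/4\le t\le T$.

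By the Paley–Zygmund inequality and (C.2), $\mathbb Eu^\top\nabla\Phi(\theta_t)\ge c\min(e_T,1)$ on the latter range. Also, $\sum_{t>T/2}Q_t\ge T/(2\lambda)-C/\eta_T\ge cT$. Hence $\mathbb EX\ge c\min(e_T,1)$. The upper bound in (C.2) gives

$$
\|X\|_{L^2}\le C\min\Big(1,\frac1T\sum_{t=0}^{T-1}e_t\Big)\le C\min(e_T,1).
$$

A second application of Paley–Zygmund proves (C.3). ∎

### C.4 Proofs of Corollaries 1 and 2

For the steps (2.1), put $x=1/(\eta T)=(1+ps^2)/T$. If $x\le1$, then $ps^2\eta_T\le x^\alpha$, so

$$
\beta\le p/n+2x^\alpha .
\tag{C.4}
$$

*Corollary 1.* Choose an integer $k\ge2$ with $\log(1/\delta)/(k-1)\le\varepsilon/2$, and let $c_*=\varepsilon/(2C_k)$. Privacy follows from (P1) and (P2), as in Xia, Zhang and Cai (2025). Since $m\le\sqrt n$ and $p^2=o(n)$,

$$
s^2/T=O\{(m+p)/n^2\}=o(1/n),\qquad x=O\{(m^2+pm+p^2)/n^2\}=O(1/n).
$$

Thus $\omega\sim n^{-1/2}$ and $\beta=O(p/n+n^{-\alpha})$. Condition (3.1) holds and $\|n\Sigma-V\|\to0$, so Theorem 2 gives the claim.

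*Corollary 2.* The privacy statements follow from (P1)–(P3). Substitution gives the order of $\omega$, so $\chi\asymp p\omega$. In case (a), $ps^2\ge1$. In case (b), $T\ge n$. Either way, $x\le2p\omega^2$. If $\chi\le n^{-\epsilon}$, then $\omega\to0$ and $x\to0$. By (C.4) and $\omega\ge n^{-1/2}$,

$$
\beta/\omega\le C(p\omega)^\alpha\omega^{\alpha-1}\le Cn^{-\alpha\epsilon+(1-\alpha)/2}.
$$

The exponent is negative when $\alpha>1/(1+2\epsilon)$.

For the converse, take any admissible schedule. If $\eta T<1$, then $\beta\ge1\ge\omega$. Otherwise Lemma B.1(iv) gives $\beta\ge cp\omega^2\ge c\chi\omega$. In both cases, $\beta/\omega$ is bounded below. ∎

### C.5 Proof of Theorem 4

The $J$ block estimates are independent and identically distributed. After centering at $u^\top\theta^*$ and a common rescaling, Theorem 2 shows that they converge jointly to independent standard normal variables. The continuous mapping theorem gives the Student limit. Replacing one record changes the law of only one of the independent runs, so the privacy guarantee is that of a single run. ∎

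## D Verification of the Assumptions

### D.1 The Smooth Setting in Fixed Dimension

Xia, Zhang and Cai (2025, Theorem 2) assume a convex loss with bounded gradient sensitivity, which gives Assumption 1. Near $\theta^*$, they assume a strongly convex population risk and

$$
\|\nabla^2l(z;\theta)-\nabla^2l(z;\theta^*)\|\le L_2\|\theta-\theta^*\|,
$$

with $\nabla^2l(z;\theta^*)$ square integrable. Integrating along segments and taking expectations gives the local conditions in Assumption 2.

They also assume $\|\nabla l(z;\theta)\|\le B(z)(1+\|\theta\|)$ with $PB^2<\infty$. Combined with the local Lipschitz bound, this gives the global growth condition. Assumption 3 holds with $t_0=1$, since $p$, $\eta$ and $\theta_0$ are fixed and $\sigma$ is bounded. A sufficiently large $K$ serves for all three assumptions.

### D.2 The Examples in Section 5

In both examples, $g(z;\theta)=x\psi_x(x^\top\theta-y)$, where $\psi_x$ is nondecreasing and uniformly bounded. This is a subgradient of a convex loss, and Assumption 1 follows from the conditions on $x$. Put $M_x(a)=\mathbb E\{\psi_x(a-e)\mid x\}$. Its derivative

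$$
M_x'(a)=\int f_x(a-w)\,d\psi_x(w)
$$

is uniformly bounded and Lipschitz. We have

$$
G(\theta)=\mathbb E[xM_x\{x^\top(\theta-\theta^*)\}],\qquad\nabla G(\theta)=\mathbb E[xx^\top M_x'\{x^\top(\theta-\theta^*)\}].
$$

The directional third moments of $x$ are bounded. By Hölder's inequality, $\nabla G$ is therefore bounded and Lipschitz in operator norm, uniformly in $p$.

For quantile regression, $M_x(0)=0$ and $M_x'(0)=f_x(0)$. For clipped least squares, symmetry gives $M_x(0)=0$, and $M_x'(0)=\mathbb P(|e|\le c_x\mid x)$. The latter is bounded below because $c_x$ and $f_x(0)$ are bounded below and $f_x$ is Lipschitz. In both cases, $G(\theta^*)=0$ and $A=\nabla G(\theta^*)$ has eigenvalues bounded away from zero. Assumption 2 follows for a sufficiently large $K$ that does not depend on $n$ or $p$.
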